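# Warm-started constraint reduction for growing linear programs: amortized cost polylogarithmic in the horizon at a fixed barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In receding-horizon control, each linear program inherits a warm start from its predecessor. That point may be infeasible, and even one conventional interior-point iteration has a cost proportional to the horizon. We show that neither fact prevents a sublinear amortized cost per sample.

We consider linear programs to which variables and constraints are added on line, and in which variables may be frozen at their current values. Constraints are never loosened. For a fixed barrier parameter $\mu$, a deterministic method restores a well-centred, primal–dual feasible pair after every change that preserves strict feasibility. The changes need not be small, and nondegeneracy is not assumed. Up to polylogarithmic factors, the number of rank-one updates of the normal matrix is bounded by one logarithmic term per change, plus the accumulated cost divided by $\mu$. For problems of bounded treewidth, with a decomposition given in advance, the same holds for the number of real arithmetic operations.

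For nominal receding-horizon control without terminal conditions, and with a feasibility margin $\delta$, the amortized work per sample is polylogarithmic in the horizon, logarithmic in $1/\delta$, and at most linear in $1/\mu$. Neither stability nor controllability is required.

**Keywords:** constraint reduction; warm start; interior-point methods; linear programming; model-predictive control; amortized complexity

*AMS Subject Classification:* 90C51; 90C05; 90C06; 68Q25

## 1. Introduction

Consider the primal–dual pair of linear programs (LPs)

$$\min\ c^{\mathrm T}x\quad\text{s.t. } Ax=b,\ x\ge 0, \tag{P}$$

$$\max\ b^{\mathrm T}y\quad\text{s.t. } A^{\mathrm T}y\le c. \tag{D}$$

Constraint-reduced interior-point methods save work by using few columns of $A$ in each normal matrix. He and Tits [11] combined them with an exact penalty function so as to admit infeasible initial points; see also [14]. Their main application was receding-horizon control (RHC). In a nominal simulation, 516 of 1000 shifted warm starts were infeasible, and relaxing the constraints dealt with them effectively. Their analysis concerns convergence on a single LP. It does not address the question raised by that experiment: what does the whole *sequence* of LPs cost?

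Standard warm-start estimates treat one change at a time, and yield a gain when the change is small in a suitable measure [10,19]. An incoming stage need not be a small change. Moreover, with horizon $N$, a single Riccati-based Newton step already costs order $N$ [16]. Nearly linear-time algorithms for LPs of small treewidth [7] also spend at least order $N$ on each problem.

In this paper, we obtain an amortized cost per sample that is polylogarithmic in $N$. As is common in fast RHC [17], the barrier parameter $\mu$ is fixed. At every sample the method represents an exactly feasible primal–dual pair for the full horizon, with *every* complementarity product close to $\mu$. The first move is returned, and other entries are available on demand. There are three results.

* For an arbitrary growing LP, Theorem 2.5 bounds the total number of iterations, each of which alters at most two terms of the normal matrix. Up to polylogarithmic factors, the bound is one logarithmic term per change plus the accumulated cost divided by $\mu$.
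* Given a decomposition of small width, Theorem 3.2 bounds all arithmetic in the same way, including the work of ensuring that the ignored constraints hold. In particular, strict feasibility of a bounded-treewidth system can be maintained under constraint insertions at polylogarithmic amortized cost, with logarithmic dependence on the feasibility margin.
* Theorem 4.1 gives the RHC bound, for nominal dynamics, no terminal conditions, and a positive feasibility margin. It is at most linear in $1/\mu$.

The underlying reason is a Pythagorean inequality. In the usual analysis of path following, $k$ short steps may change about $k^2$ slacks appreciably. When a problem only grows, the *squared* displacement over any interval of time is bounded by the increase of a single potential. The number of appreciable changes is therefore nearly linear in that increase. We show that this remains true when almost all barrier terms are represented by outdated quadratic models.

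Several ingredients are known. Relaxing violated constraints for a warm start appears in [2,8,11]. Charging added constraints to the barrier value is standard for analytic centres [1,9]. Partial updating of the normal matrix goes back to Karmarkar [13], and dyadic accounting for it is used in [7]. Our counting lemma adapts the Rademacher–Menshov argument (see [15]). Elimination over subintervals of the horizon appears in [18]. Selective relinearization and thresholded back-substitution on a tree are used in iSAM2 [12], without a guarantee of the present kind.

The closest dynamic results are those for incremental network flows [5,6], which use a monotone potential together with graph-specific cycle steps, and those for packing and covering LPs [3]. To our knowledge, no polylogarithmic amortized bound was known for LPs of bounded treewidth with arbitrary coefficients, or for RHC in this generality.

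Section 2 states and analyses the framework. Section 3 deals with its implementation and Section 4 with control. Section 5 concludes.

We write $a_i$ for the $i$th column of $A$, and $\log^+u:=\max\{0,\log u\}$. Superscripts are iteration indices. Costs are counted in exact real arithmetic, with elementary functions at unit cost.

## 2. A framework for growing linear programs

### 2.1 *Basic ideas and algorithm statement*

Problem (D) is initially empty and is modified by a sequence of *requests*, each of which may depend on earlier answers.

* **New** creates a variable $y_j$, with objective coefficient $b_j$ and finite bounds $y_j^{\rm lo}<y_j^{\rm hi}$. The bounds count as two constraints, for which we set $R_i:=y_j^{\rm hi}-y_j^{\rm lo}$.
* **Add** imposes a constraint $a_i^{\mathrm T}y\le c_i$. It supplies a number $R_i>0$ such that $|c_i-a_i^{\mathrm T}y|\le R_i$ on the feasible set as it was before the request.
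* **Fix** freezes a variable at its value in the current answer. Variables that are not frozen are *free*.
* **Drop** discards constraints that involve frozen variables only.

A constraint is *in force* from its creation until it is discarded. We let $n\ge2$ be a known bound on the number of constraints in force at any one time. Fix $\mu>0$, and set

$$\Lambda:=\lceil\log_2 n\rceil+3,\qquad \theta:=\frac1{20000\,\Lambda^5},\qquad \beta:=5\theta\Lambda .$$

These values satisfy

$$\beta\le\tfrac14,\qquad \beta^2\le\theta,\qquad \Lambda^2\beta^3\theta^{-2}=\tfrac1{160}. \tag{1}$$

An *answer* is a pair $(x,y)$ that respects the frozen values and, for the constraints in force, satisfies

$$s:=c-A^{\mathrm T}y>0,\qquad (Ax)_j=b_j\ \ (j\text{ free}),\qquad (1-\beta^2)\mu\le x_is_i\le\mu. \tag{2}$$

Its duality gap is thus at most $\mu$ per constraint.

As in [11], an incoming constraint is relaxed. From now on,

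$$s_i:=c_i+z_i-a_i^{\mathrm T}y,\qquad z_i\ge0,$$

and at most one $z_i$ is positive. We drive $z_i$ to zero directly. Its marginal price $x_i$ takes the place of the penalty parameter.

Each constraint has an *anchor* $\bar s_i>0$. With $\sigma_i:=8R_i/\theta$, we replace the barrier term $\log(\sigma_i/s_i)$ by its second-order expansion at the anchor,

$$q_i(s_i):=\log\frac{\sigma_i}{\bar s_i}-d_i+\frac{d_i^2}{2},\qquad d_i:=\frac{s_i}{\bar s_i}-1 .$$

The iterate $y$ minimizes, over the free variables,

$$F(y):=\frac{J(y)}{\mu}+\sum_i q_i(s_i),\qquad J(y):=\sum_j\big(\max\{b_jy_j^{\rm lo},b_jy_j^{\rm hi}\}-b_jy_j\big).$$

For the analysis, frozen variables and discarded constraints remain in these sums as constants. The Hessian of $F$ is the normal matrix $\sum_i a_ia_i^{\mathrm T}/\bar s_i^2$, restricted to the free variables. The bounds make it positive definite.

Define $x_i:=\mu(1-d_i)/\bar s_i$. Then

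$$(Ax)_j=b_j\ \ (j\text{ free}),\qquad x_is_i=\mu(1-d_i^2), \tag{3}$$

where the first relation expresses stationarity of $F$. Call an iterate *regular* if $|d_i|\le\beta$ for all $i$. A regular iterate with $z=0$ is an answer.

To decide which anchor to renew, we give each constraint a *checkpoint* $\hat s_i$ and an integer *level* $\ell_i$. The level counts the appreciable moves of the slack since it was last anchored.

**Iteration WrIPM** (warm-started reduced interior-point method)

*Parameters:* $\mu$ and $\theta$.

*Data:* anchors, checkpoints, levels, relaxations $z$, and the minimizer $y$ of $F$.

*Step 1: Modification.* Carry out the first case that applies.

(i) *Refresh.* If some level is positive, pick a constraint $i$ of highest level and set $\bar s_i:=s_i$.

(ii) *Tighten.* If some $z_i>0$, decrease it by $\min\{z_i,\theta\bar s_i\}$.

(iii) Declare the answer ready and accept the next request.

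* For New, let $y_j$ minimize $-b_jy_j/\mu-\log(y_j-y_j^{\rm lo})-\log(y_j^{\rm hi}-y_j)$, and anchor both bounds at their slacks.
* For Add, set $z_i:=3R_i/\theta$ and then $\bar s_i:=s_i$.
* For Fix or Drop, execute the request.

*Step 2: Newton step.* Replace $y$ by the minimizer of $F$.

*Step 3: Monitoring.* For each constraint anchored in Step 1, set $\hat s_i:=s_i$ and $\ell_i:=0$. Among the other constraints in force, select a set that contains all those with $|\log(s_i/\hat s_i)|\ge2\theta$ and none with $|\log(s_i/\hat s_i)|<\theta$. *Promote* each selected constraint by setting $\hat s_i:=s_i$ and $\ell_i:=\ell_i+1$.

Thus constraints outside the working set keep their old terms in the normal matrix. The latitude in Step 3 will allow us to avoid evaluating most slacks.

### 2.2 *Displacement of the iterates*

Iterate $k$ is the state after $k$ iterations. Iterate $0$ is empty.

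LEMMA 2.1 *Suppose iterate $k-1$ is regular. Then $|\log(s_i^k/s_i^{k-1})|\le2\theta$ for every previously created constraint. Also, $|\log(s_i^k/\bar s_i^k)|\le2\theta$ for every constraint anchored in iteration $k$.*

*Proof* It suffices to show that every slack changes by at most $\theta$ times its anchor as it stands after Step 1. New, Fix and Drop cause no change.

Let $H$ be the Hessian of the modified $F$, and $g$ its gradient at the old $y$. All vectors are restricted to the free variables. For a refresh or an Add,

$$\sum_i(\Delta s_i/\bar s_i)^2=g^{\mathrm T}H^{-1}g .$$

If $i$ is refreshed, then $g=d_i^2a_i/s_i$, with the old values of $d_i$ and $s_i$. Since $H\succeq a_ia_i^{\mathrm T}/s_i^2$, we get $g^{\mathrm T}H^{-1}g\le\beta^4\le\theta^2$.

If $i$ is added, then $g=a_i/\bar s_i$ and $\bar s_i\ge2R_i/\theta$. Let $H_0\preceq H$ be the previous Hessian. Whenever $v^{\mathrm T}H_0v\le(1-\beta)^2$, both points $y\pm v$ are feasible for the previous problem, so $|a_i^{\mathrm T}v|\le R_i$. Hence $(a_i^{\mathrm T}H^{-1}a_i)^{1/2}\le2R_i$, and again $g^{\mathrm T}H^{-1}g\le\theta^2$.

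For a tightening, put $\bar S:=\operatorname{diag}(\bar s)$. Then

$$\Delta d=\bar S^{-1}\Delta z-\bar S^{-1}A^{\mathrm T}\Delta y,\qquad A\bar S^{-1}\Delta d=0,$$

where the second equation comes from (3). So $\Delta d$ is an orthogonal projection of $\bar S^{-1}\Delta z$, and $\|\Delta d\|_2\le\theta$. ∎

Let $F^k$ be the minimum value of $F$ at iterate $k$, and define

$$\Psi^k:=F^k+2\beta^3\cdot(\text{number of refreshes in iterations }1,\dots,k).$$

We measure changes of slack in the metric $\operatorname{dist}(s,s'):=\min\{1,|\log(s'/s)|\}$. The next lemma is the key estimate. It holds for any two iterates, however far apart.

LEMMA 2.2 *If $k<k'$ and iterates $k$ and $k'$ are regular, then*

$$\Psi^{k'}-\Psi^k\ \ge\ \frac16\sum_i\operatorname{dist}(s_i^k,s_i^{k'})^2+\frac1\mu\sum_i x_i^k\,(z_i^k-z_i^{k'})\ \ge\ 0, \tag{4}$$

*where the sums run over the constraints created in the first $k$ iterations.*

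*Proof* At a regular iterate, the Taylor remainder satisfies

$$|q_i(s_i)-\log(\sigma_i/s_i)|\le\frac{\beta^3}{3(1-\beta)}\le\frac{\beta^3}{2}. \tag{5}$$

Such an iterate is feasible for the problem that preceded each Add. Hence $s_i\le3R_i/\theta+R_i\le\sigma_i/2$; for a bound we even have $s_i\le R_i$. Thus every $q_i(s_i)$ is nonnegative, and so is every term of $J$. In bounding $F^{k'}-F^k$ from below, we may therefore omit the terms created after iteration $k$.

The vector $y^{k'}-y^k$ vanishes on the variables frozen at iterate $k$. By (3), summing over the variables that exist at iterate $k$,

$$-\sum_jb_j(y_j^{k'}-y_j^k)=\sum_ix_i^k\big[(s_i^{k'}-s_i^k)+(z_i^k-z_i^{k'})\big].$$

Consequently,

$$F^{k'}-F^k\ge\sum_iB_i+\frac1\mu\sum_ix_i^k(z_i^k-z_i^{k'}),$$

where

$$B_i:=q_i^{k'}(s_i^{k'})-q_i^k(s_i^k)+\frac{x_i^k}{\mu}(s_i^{k'}-s_i^k).$$

Put $r:=s_i^{k'}/s_i^k$. If $i$ was not refreshed between the two iterates, the two quadratics coincide, and

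$$B_i=\frac12\Big(\frac{s_i^{k'}-s_i^k}{\bar s_i}\Big)^2\ge\frac{(1-\beta)^2}{2}\log^2r\ge\frac16\operatorname{dist}(s_i^k,s_i^{k'})^2 .$$

Otherwise, let $\phi(r):=r-1-\log r$. Relations (3) and (5) give

$$B_i\ge\phi(r)-(d_i^k)^2(r-1)-\beta^3 .$$

For $0\le\lambda\le1/2$,

$$\sup_{r>0}\{\lambda(r-1)-\phi(r)\}=-\log(1-\lambda)-\lambda\le\lambda^2 .$$

Taking $\lambda=2(d_i^k)^2$ yields $B_i\ge\phi(r)/2-2\beta^4-\beta^3$. Since $\phi(r)\ge\frac13\min\{1,\log^2r\}$, we conclude that

$$B_i\ge\tfrac16\operatorname{dist}(s_i^k,s_i^{k'})^2-2\beta^3 .$$

The loss $2\beta^3$ occurs only for refreshed constraints, and the definition of $\Psi$ compensates for it. Finally, $x^k>0$ and each $z_i$ is nonincreasing, which gives the second inequality in (4). ∎

A *jump of size $\eta$* is a triple $(G,k,k')$ with $k<k'$, where $G$ is a nonempty set of constraints in force at iterates $k,\dots,k'$ and

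$$\sum_{i\in G}\operatorname{dist}(s_i^k,s_i^{k'})^2\ge\eta^2 .$$

Jumps are *disjoint* if the sets $G\times(k,k']$ are pairwise disjoint.

LEMMA 2.3 *Suppose iterates $k_0,\dots,k_1$ are regular. A family of disjoint jumps of size $\eta>0$ within $[k_0,k_1]$ has at most*

$$\frac{12\Lambda^2}{\eta^2}\,(\Psi^{k_1}-\Psi^{k_0})+\frac{k_1-k_0}{4} \tag{6}$$

*members.*

*Proof* Each iteration belongs to the intervals of at most $n$ jumps. Hence at most $(k_1-k_0)/4$ jumps have length greater than $4n$.

The interval of any other jump is a disjoint union of at most $2\Lambda$ dyadic intervals $(a2^e,(a+1)2^e]$, with $a,e$ integers and $0\le e<\Lambda$. By the triangle and Cauchy–Schwarz inequalities, the squared displacement of a slack over the jump is at most $2\Lambda$ times the sum of its squared displacements over these pieces.

By disjointness, each pair consisting of a constraint and a dyadic interval is used at most once. For fixed $e$ the dyadic intervals do not overlap, so Lemma 2.2 bounds their total contribution by $6(\Psi^{k_1}-\Psi^{k_0})$. Summing over $e$ proves (6). ∎

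Each promotion of a constraint $i$ defines a jump of size $\theta$, with $G=\{i\}$, which starts when the previous checkpoint of $i$ was set. These jumps are disjoint.

### 2.3 *Complexity analysis*

A refresh moves other slacks, and may trigger further refreshes. We must show that no constraint drifts far from its anchor while it waits.

PROPOSITION 2.4 *Every iterate is regular, and no level exceeds $\Lambda-2$.*

*Proof* Suppose all iterates before $k$ are regular. By Lemma 2.1 and Step 3, on a logarithmic scale:

* the first checkpoint of a constraint is within $2\theta$ of its anchor;
* each promotion moves the checkpoint by at most $4\theta$;
* the slack at iterate $k$ is within $2\theta$ of the latest checkpoint.

Hence $|\log(s_i^k/\bar s_i^k)|\le4\theta(\ell_i^k+1)$. Since $\exp(4\theta\Lambda)-1\le\beta$, iterate $k$ is regular if its levels are at most $\Lambda-1$.

Levels rise by at most one per iteration. Proceeding by contradiction, let $k$ be the first iterate at which some level equals $\Lambda-1$. By induction, iterates $0,\dots,k$ are regular.

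For $1\le j\le\Lambda-1$, let $k_j\ge1$ be the smallest index such that the highest level is at least $j$ at all iterates $k_j,\dots,k$. Set $\lambda_j:=k-k_j$, and let $P_j$ be the number of promotions to level $j$ in iterations $k_j,\dots,k$.

Each of the iterations $k_j+1,\dots,k$ refreshes a constraint of level at least $j$, and resets that level to zero. No constraint had such a level at iterate $k_j-1$, and at least one has at iterate $k$. Therefore

$$\lambda_j+1\le P_j. \tag{7}$$

By (5), a refresh raises the minimum of $F$ by at most $\beta^3/2$, and so raises $\Psi$ by at most $5\beta^3/2$. By (6) and (1), the number of promotions whose jumps lie within $[k_j,k]$ is at most

$$\Big(\frac{30}{160}+\frac14\Big)\lambda_j\le\frac{\lambda_j}{2}. \tag{8}$$

Among the promotions counted in $P_1$, at most one per constraint has a jump that starts before $k_1$. So (7) and (8) give $\lambda_1+1\le n+\lambda_1/2$, and thus $\lambda_1<2n$.

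Now let $j\ge2$. The jump of a promotion counted in $P_j$ starts at a promotion of the same constraint to level $j-1$. From then until iterate $k$, the highest level is at least $j-1$. The jump therefore lies within $[k_{j-1},k]$, and (7) and (8) give

$$\lambda_j+1\le\lambda_{j-1}/2 .$$

It follows that $\lambda_1\ge2^{\Lambda-2}\ge2n$, a contradiction. ∎

THEOREM 2.5 *Whenever Step 1(iii) is reached, $(x,y)$ satisfies (2). Suppose $K$ requests are accepted in the first $k$ iterations, and let*

$$E:=K\Lambda+\sum_i\log^+\frac{R_i}{s_i^k}+\frac{J(y^k)}{\mu}, \tag{9}$$

*where the sum runs over all constraints created so far. Then $\Psi^k=O(E)$ and $k=O(\Lambda^{12}E)$, with absolute constants.*

*Proof* The first claim follows from (3) and Proposition 2.4.

Each request accounts for one iteration of type (iii), and for at most one tightening by less than $\theta\bar s_i$. By (4), every other tightening raises $\Psi$ by at least $(1-\beta)\theta\ge\theta/2$. Since $\Psi^0=0$, there are at most $2\Psi^k/\theta$ of those.

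The number of refreshes is at most the number of promotions, which is bounded by (6). Altogether,

$$k\le2K+13\Lambda^2\theta^{-2}\Psi^k+k/4 .$$

Substituting $\Psi^k\le F^k+2\beta^3k$ and using (1), we obtain

$$k\le4K+26\Lambda^2\theta^{-2}F^k,\qquad\text{and then}\qquad \Psi^k\le K+2F^k .$$

At most $2K$ constraints have been created, and $\log(8/\theta)=O(\Lambda)$. So (5) gives $F^k=O(E)$. Finally, $\Lambda^2\theta^{-2}=O(\Lambda^{12})$. ∎

Only the final slacks enter (9), and a feasibility margin bounds them from below. Let $W$ be an upper bound on $\sum_{j\text{ free}}|b_j|(y_j^{\rm hi}-y_j^{\rm lo})$.

PROPOSITION 2.6 *Suppose the problem defined by the requests accepted so far has a feasible point $y^\circ$ at which constraint $i$, in force, has slack at least $\delta>0$. Then the current iterate satisfies*

$$s_i\ge\delta':=\frac{\delta}{2(n+W/\mu)}. \tag{10}$$

*Every request that leaves the problem strictly feasible is answered after finitely many iterations.*

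*Proof* Let $s^\circ\ge0$ be the slacks of $y^\circ$, including the current relaxation. Summing over the constraints in force and using (3),

$$\delta x_i\le x^{\mathrm T}s^\circ=x^{\mathrm T}s+b^{\mathrm T}(y-y^\circ)\le n\mu+W .$$

Since $x_is_i\ge\mu/2$, (10) follows. Under strict feasibility, $E$ therefore stays bounded while the request is processed, and Theorem 2.5 bounds $k$. ∎

*Remark 2.7* The term $J/\mu$ cannot be avoided by a method that delivers (2) and stores each slack to within a factor of two. Let $M:=\lfloor1/(60\mu)\rfloor$. Create $y_0\in[0,1]$ with $b_0=0$, and add $M$ copies of $y_0\ge0$. For $j=1,\dots,M$, create $y_j\in[-1,2]$, with $b_1=-1$ and $b_j=-2$ for $j>1$. After creating $y_j$, add $y_j\ge y_0$ if $j$ is odd and $y_j\ge1-y_0$ if $j$ is even.

After maximization over the other variables, the objective has slope alternately $-1$ and $+1$ in $y_0$. The gap is at most $6M\mu\le0.1$, so $y_0$ alternates between $(0,0.1]$ and $[0.9,1)$. This forces at least $M(M-1)$ changes of stored slacks in $O(M)$ requests, although $J=O(M)$.

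## 3. Computational issues: problems of small width

Carried out naively, Steps 2 and 3 involve every variable and every constraint. We now use Lemma 2.3 a second time, to show that little of the solution ever has to be computed.

### 3.1 *Layouts*

To accommodate dynamics, we allow requests that define an *auxiliary variable* as an affine function of existing variables. Later constraints may refer to it. Such a request does not change (D), and in Section 2 it counts as a Drop that discards nothing.

An *item* is either a term of $F$ (a single $q_i$, or the cost of a single variable) or an equation. Equations record definitions and frozen values. They also pin to zero the variables that have not yet been created.

A *layout* is a rooted binary tree, with a set of variables, or *bag*, attached to each leaf. Each item occupies its own leaf, whose bag contains the variables of the item. A request names the leaves for its items.

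The *interface* $\partial v$ of a node $v$ consists of the variables that lie both in a bag below $v$ and in a bag elsewhere. The layout has *width* $\omega$ if all bags and interfaces have at most $\omega$ elements. We denote its height by $h\ge1$. Subtrees without items are not stored.

The layout may be replaced at a Drop request, with constants substituted for frozen variables. In this section, $n$ also bounds the number of items present at any one time.

### 3.2 *Implementation of the iteration*

For a node $v$, let $V_v(u)$ be the minimum of the sum of the terms below $v$, subject to the equations below $v$ and to the interface having value $u$.

The minimizer exists and is unique whenever these conditions are consistent. Indeed, a nonzero feasible direction that vanishes on $\partial v$ extends by zero to a feasible direction of the entire problem. Along it, $F$ has positive curvature and the terms outside $v$ are constant.

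Thus $V_v$ is a convex quadratic on an affine set, and the minimizer is affine in $u$. At $v$ we store $V_v$, its domain, and, for each child $w$, the affine map $M_w$ from $u$ to the minimizing value of $\partial w$. At a leaf we store the map to the bag.

Gaussian elimination in at most $2\omega$ variables computes these data from those of the children in $O(\omega^3)$ operations. An iteration alters $O(1)$ leaves. Step 2 therefore amounts to recomputing their ancestors, at cost $O(h\omega^3)$. Any variable, slack or multiplier is then obtained exactly by descending from the root, at cost $O(h\omega^2)$.

Let $s_i[v,u]$ be the slack of constraint $i$ at the minimizer that defines $V_v(u)$. The Hessian of $V_v$ gives a seminorm that satisfies

$$\|u-u'\|_v^2=\sum_{i\text{ below }v}\Big(\frac{s_i[v,u]-s_i[v,u']}{\bar s_i}\Big)^2 \tag{11}$$

for $u,u'$ in the domain. It can be evaluated in $O(\omega^2)$ operations.

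For Step 3, set $\eta:=\theta/(2h)$. Each node $v$ stores the value $u_v$ that its interface had at its last *visit*. After Step 2 we visit the root, whose interface is empty, and proceed as follows.

* At a visited inner node $v$, consider each child $w$. If an item below $w$ was altered in this iteration, or if $\|M_w(u_v)-u_w\|_w>\eta$, set $u_w:=M_w(u_v)$ and visit $w$.
* At a visited leaf that holds $q_i$, compute $s_i$. If $i$ has just been anchored, reset its checkpoint and level. Otherwise, promote it if $|\log(s_i/\hat s_i)|\ge\theta$.

When a layout is built, all stored nodes are visited. A node is visited only together with its ancestors, so every value computed at a visit is exact.

LEMMA 3.1 *This procedure meets the requirements of Step 3.*

*Proof* We argue by induction on the iteration, so earlier iterates may be assumed regular. Only constraints at unvisited leaves need to be considered.

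After each iteration, every stored node $w$ with parent $v$ satisfies

$$\|M_w(u_v)-u_w\|_w\le\eta .$$

If $v$ was visited, this was enforced. If it was not, none of the quantities involved has changed. Also, $u_v$ lies in the domain of $V_v$, which has not changed since the last visit to $v$.

Let $\tilde s_i$ be the slack computed at the last visit to the leaf of $i$. Along the path to that leaf, $s_i[v,u_v]=s_i[w,M_w(u_v)]$. By (11), this differs from $s_i[w,u_w]$ by at most $\eta\bar s_i$. Summing along the path gives

$$|s_i-\tilde s_i|\le h\eta\bar s_i=\theta\bar s_i/2 .$$

Since $\tilde s_i\ge(1-\beta)\bar s_i$, it follows that $|\log(s_i/\tilde s_i)|\le\theta$. The last visit left $|\log(\tilde s_i/\hat s_i)|<\theta$. Hence $|\log(s_i/\hat s_i)|<2\theta$, and $i$ need not be promoted. ∎

THEOREM 3.2 *Suppose the layouts have width $\omega$ and height $O(\Lambda)$. With $E$ as in (9), the first $k$ iterations of WrIPM take*

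$$O(\omega^3\Lambda^{15}E)$$

*arithmetic operations, plus $O(\omega^3n\Lambda)$ for each layout that is built. Any entry of an answer can be read in $O(\omega^2\Lambda)$ operations.*

*Proof* Let $h=O(\Lambda)$ be a common bound on the heights, used in the definition of $\eta$. A layout has $O(nh)$ stored nodes, which gives the cost of building it.

Keep the constraints in lists by level. Then Steps 1 and 2, and the visits to ancestors of altered leaves, cost $O(\omega^3\Lambda)$ per iteration. Every other visit costs $O(\omega^3)$, so it remains to count those visits.

Consider such a visit, to a node $w$. No item below $w$ has changed since the previous visit, and both visits used exact interface values. By (11), the changes of slack between the two visits satisfy

$$\sum_{i\text{ below }w}(\Delta s_i/\bar s_i)^2>\eta^2 .$$

By regularity, each summand is at most twice the corresponding squared distance. The visit therefore defines a jump of size $\eta/\sqrt2$.

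Jumps that arise from nodes of the same depth are disjoint. Applying Lemma 2.3 at each depth bounds the number of these visits by

$$h\,\big(96\,h^2\Lambda^2\theta^{-2}\Psi^k+k/4\big).$$

By Theorem 2.5, this is $O(\Lambda^{15}E)$. ∎

### 3.3 *Bounded treewidth*

Recall that a tree decomposition of width $\tau$ is a tree of bags, each with at most $\tau+1$ variables, in which the bags that contain a given variable form a connected subtree. It can be made binary and of logarithmic depth at the price of raising the width to $3\tau+2$ [4].

COROLLARY 3.3 *Let a binary tree decomposition of $m$ bounded variables be given, with $O(m)$ bags, depth $O(\log m)$ and width $\tau\ge1$. Let at most $n_0$ constraints arrive on line, each supported in a specified bag. Suppose that all $R_i\le R$ and that $0<\delta\le R$. Take $n=\Theta(m+n_0)$.*

(i) *A deterministic algorithm maintains a strictly feasible point after every arrival, or else stops and correctly reports that no point has all slacks at least $\delta$. Its total cost is $O\big(\tau^3n\Lambda^{15}\log(nR/\delta)\big)$.*

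(ii) *Given $b\ne0$ and $0<\varepsilon\le1$, let $W:=\sum_j|b_j|(y_j^{\rm hi}-y_j^{\rm lo})$. The point can also be kept within $\varepsilon W$ of optimality, at total cost*

$$O\Big(\tau^3n\Lambda^{15}\Big[\log\frac{nR}{\varepsilon\delta}+\frac1\varepsilon\Big]\Big).$$

*Proof* Below each node of the decomposition, attach a balanced binary tree with $n$ leaves that carry the bag of that node. Split the nodes that now have three children. This gives a layout of width $\tau+1$ and height $O(\Lambda)$.

For (i), take $b=0$ and $\mu=1$. For (ii), take $\mu=\varepsilon W/n$, so that the gap is at most $\varepsilon W$ and $J/\mu\le n/\varepsilon$.

Stop if a checkpoint is set to a value below the number $\delta'$ in (10). By Proposition 2.6, the report is then correct. At all earlier iterates, every slack is at least $\exp(-2\theta)\delta'$. Substituting this into (9) and applying Theorem 3.2 gives the bounds. The last iteration costs at most $O(\tau^3n\Lambda)$. ∎

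## 4. Model-predictive control

Stage $j$ has a state $\xi_j\in\mathbb R^p$, a decision vector $w_j\in\mathbb R^r$, and at most $q$ inequalities besides bounds. At time $t$, with $\xi_t$ given, the controller considers

$$
\begin{aligned}
\min\quad&\sum_{j=t}^{t+N-1}g_j^{\mathrm T}w_j\\
\text{s.t.}\quad&\xi_{j+1}=A_j\xi_j+B_jw_j+f_j,\\
&C_j\xi_j+D_jw_j\le e_j,\\
&w_j^{\rm lo}\le w_j\le w_j^{\rm hi},\qquad j=t,\dots,t+N-1.
\end{aligned}
\tag{H$_t$}
$$

It applies the first move $w_t$ of its answer, and the state evolves according to the model. The data of a stage are revealed when that stage enters the horizon, and may depend on the past.

Eliminating the states puts (H$_t$) in the form (D). Costs in the 1- or $\infty$-norm, and exact penalties for soft constraints, are modelled by bounded epigraph variables in $w_j$. Rate limits are modelled by storing the previous input in the state. This covers the formulation of [11, Section 5.3] when the control and prediction horizons are equal.

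THEOREM 4.1 *Let $T\ge N$ and $\mu>0$. Suppose that, for some $G\ge0$ and $0<\delta\le R$, with $R$ known, the following hold.*

(a) *Each interval of bounds has length at most $R$. The residual of each incoming inequality is at most $R$ in absolute value on the trajectories that satisfy the constraints imposed before it.*

(b) *Each stage cost varies by at most $G$ over the box of its stage.*

(c) *Each problem* (H$_t$) *encountered for $0\le t<T$ has a feasible point at which all inequalities, including the bounds, have slack at least $\delta$.*

*Take $n=\Theta(N(p+q+r))$. Then, at every time $t<T$, WrIPM represents a primal–dual pair for* (H$_t$) *that satisfies (2), and returns its first move. The average number of arithmetic operations per sample, initialization included, is*

$$O\Big((p+r)^3\,(\log n)^{15}\Big[(p+q+r)\log\frac{n(1+G/\mu)R}{\delta}+\frac G\mu\Big]\Big). \tag{12}$$

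*Proof* To enter stage $j$, create the components of $w_j$, define those of $\xi_{j+1}$ as auxiliary variables, and add the inequalities one at a time. Start by entering stages $0,\dots,N-1$. To pass from time $t$ to time $t+1$, freeze $w_t$ and enter stage $t+N$. By (c) and Proposition 2.6, every request is answered.

Every $N$ samples, drop the constraints of the expired stages and build a layout for the next $2N$ stages. It consists of a balanced tree over those stages, in temporal order, with a balanced tree of $O(p+q+r)$ leaves below each stage. The leaves of stage $j$ carry the bag $(\xi_j,w_j,\xi_{j+1})$.

A range of consecutive stages shares only its two end states with the other stages. Hence the width is at most $2p+r$, and the height is $O(\log n)$. The $O(T/N)$ layouts cost $O((p+r)^3(p+q+r)\log n)$ per sample to build.

It remains to bound $E$ at the last answer. We have $K=O(T(p+q+r))$ and $J\le2TG$. The final slack of a constraint equals its slack in the last answer for which its stage was within the horizon. At that time we may take $W=NG\le nG$, so (10) bounds this slack from below by $\delta/(2n(1+G/\mu))$. Theorem 3.2 now gives (12). ∎

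If the states and inputs are subject to fixed bounds and the stage data are uniformly bounded, then $R$ and $G$ do not depend on $N$. The proof also shows that the last term $G/\mu$ in (12) may be replaced by $J/(T\mu)$. Here $J$ is the cost actually incurred plus the cost of the last plan, measured from the minima over the boxes. Further inequalities may be added to any stage within the horizon, provided that (a), (c) and the limit $q$ are respected.

The same construction applies to state estimation with bounded noise, which is treated for static parameters in [1]. Let the initial state be a bounded unknown, let $w_j$ be the process noise, and let the inequalities express the measurements. Take $g_j=0$, freeze nothing, and use a single layout for all $T$ stages.

Suppose that (a) holds and that the true trajectory satisfies all inequalities with margin $\delta$. Theorem 3.2 and Proposition 2.6 then give, after each measurement, a state that is exactly consistent with the *entire* past. With $n=\Theta(T(p+q+r))$, the amortized cost per measurement is

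$$O\big((p+r)^3(p+q+r)(\log n)^{15}\log(nR/\delta)\big).$$

## 5. Conclusions

We have bounded the cost of a sequence of possibly infeasible warm starts as a whole. For a growing LP, one potential controls both the number of terms of the normal matrix that must be renewed and the part of the solution that must be inspected. For nominal RHC with a feasibility margin and a fixed barrier parameter, the amortized work per sample is therefore polylogarithmic in the horizon.

The results have several limits. An individual sample may be expensive. The dependence on accuracy is through $1/\mu$, which Remark 2.7 shows to be inherent in storing all slacks approximately. Changes that loosen the problem, such as moving a hard terminal constraint or resetting the state after a disturbance, are outside the framework. Finally, the analysis assumes exact arithmetic, its constants and logarithmic exponents are far from practical, and no numerical experiments have been carried out.
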